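# DUALITY FOR STRICTLY FEASIBLE BOREL HOMOGENEOUS PROGRAMS ON GENERATING CONES IN SEPARABLE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and problem setting

Duality in homogeneous programming goes back to Eisenberg [4]. Weaker sufficient conditions were found by Schechter [16], Fujimoto [7], Gwinner [8, 9] and Nozawa [13, 14]. Each of them implies that a certain set built from the data is closed. In this paper we determine when no such condition is needed, for strictly feasible Borel programs on closed generating cones in separable Banach spaces.

Let $X$ and $Y$ be convex cones containing the origins of real linear spaces $E_X$ and $E_Y$. A *program* on $(X,Y)$ consists of real valued functions $f$ on $X$, $g$ on $Y$ and $h$ on $X\times Y$ such that $f$ and all $h(x,\cdot)$ are sublinear, while $g$ and all $h(\cdot,y)$ are superlinear. Its primal and dual values are

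$$\text{(PHP)}\qquad M=\inf\{f(x);\ x\in V\},\qquad V=\{x\in X;\ h(x,\cdot)\ge g\text{ on }Y\},$$

$$\text{(DHP)}\qquad M^*=\sup\{g(y);\ y\in W\},\qquad W=\{y\in Y;\ h(\cdot,y)\le f\text{ on }X\}.$$

One always has $M^*\le M$. Let $G$ be the set of pairs $(v,q)$, with $v$ a positively homogeneous real function on $Y$ and $q\in R$, such that $v\le h(x,\cdot)$ and $f(x)\le q$ for some $x\in X$. By passing to a linear program on the rays of the cones, Nozawa [14; Lemma 3.3 and Theorem 3.3] improved Gwinner's theorem as follows.

**Theorem 1.1** (Nozawa). *If $V$ and $W$ are nonempty and $G$ is closed under pointwise convergence, then $M=M^*$ and the infimum $M$ is attained.*

The usual way to obtain such closedness is to combine compactness with semicontinuity in the same variable. This is also the hypothesis of the Kneser–Fan minimax theorem [5], and the need for weak compactness in theorems of this type is well known (see James [10] and Simons [17]). Perchet and Vigeral [15] showed that a bounded convex-concave function satisfies the minimax equality without semicontinuity if one of the two sets is bounded and finite dimensional. Such a set always has relative interior points, whereas cones such as $L^p_+[0,1]$, $1\le p<\infty$, have none.

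From now on, unless otherwise stated, **$E_X$ and $E_Y$ are separable Banach spaces, and $X$ and $Y$ are closed and generating**, that is, $X-X=E_X$ and $Y-Y=E_Y$. A cone is *solid* if it has an interior point. A program is *strictly feasible* if there are $x_0\in X$, $y_0\in Y$ and $\delta>0$ such that

$$h(x_0,y)-g(y)\ge\delta\|y\|,\qquad f(x)-h(x,y_0)\ge\delta\|x\|\qquad(x\in X,\ y\in Y).\tag{1.1}$$

We use the following terms for the regularity of a program.

- It is *Borel*, or *of Baire class $\xi$*, if $f$, $g$ and $h$ are so. Class $0$ means continuous, and each class includes the lower ones.
- It is *bounded* if $|f(x)|\le c\|x\|$, $|g(y)|\le c\|y\|$ and $|h(x,y)|\le c\|x\|\|y\|$ for some constant $c$. No measurability is required here.
- It is *of the first class in $y$* if $g$ and all $h(x,\cdot)$ are of Baire class $1$ on $Y$. The first class in $x$ is defined by means of $f$ and $h(\cdot,y)$.

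Upper and lower semicontinuous real functions are of Baire class $1$. Our duality theorem is

**Theorem 1.2.** *Assume that at least one of $E_X$, $E_Y$ is reflexive. A strictly feasible program which is Borel or bounded satisfies $M=M^*$ in each of the following cases:*

(a) *it is of the first class in at least one of the two variables;*

(b) *at least one of $X$, $Y$ is solid.*

The variable in (a) and the cone in (b) need not belong to the reflexive space. Thus compactness may be supplied by one side of the program and regularity by the other. The conditions are exact in every Baire class:

**Theorem 1.3.** *Assume that $X\ne E_X$ and $Y\ne E_Y$, and let $\xi$ be a countable ordinal. The equality $M=M^*$ holds for every strictly feasible program of Baire class $\xi$ on $(X,Y)$ if and only if*

(i) *for $\xi\le1$: at least one of the spaces is reflexive;*

(ii) *for $\xi\ge2$: at least one of the spaces is reflexive and at least one of the cones is solid.*

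For instance, consider strictly feasible programs on cones of functions on $[0,1]$. On $(L^2_+,C_+)$ no Borel program has a duality gap. On $(L^2_+,L^1_+)$ and on $(L^2_+,L^2_+)$ gaps first occur in Baire class $2$. On $(C_+,C_+)$ they occur for continuous data.

In Section 2 we prove a substitute for semicontinuity. In Section 3 we show that reflexivity of either space yields solutions in a limiting sense for both PHP and DHP. Theorems 1.2 and 1.3 are proved in Sections 4 and 5, and Section 6 gives the corresponding minimax theorem.

## 2. Sublinear functions with measurable majorants

Put $X(r)=\{x\in X;\ \|x\|\le r\}$. By the Krein–Šmulian theorem on closed generating cones (see [1]), there is a constant $c_X$ such that

$$\text{every }z\in E_X\text{ can be written as }z=a-b\text{ with }a,b\in X(c_X\|z\|).\tag{2.1}$$

For $u,v\in X$ we write $u\preceq v$ if $v-tu\in X$ for some $t>0$. This relation is transitive and is not affected by positive scalar factors. An interior point $e$ of $X$ satisfies $u\preceq e$ for all $u\in X$. Moreover,

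$$\text{for every sequence }\{u_n\}\text{ in }X\text{ there is }u\in X\text{ with }u_n\preceq u\text{ for all }n,\tag{2.2}$$

as we see by taking $u=\sum_n2^{-n}u_n/(1+\|u_n\|)$. We use the same notation and facts for $Y$.

A function is *universally measurable* if it is measurable for the completion of every Borel probability measure. The next proof uses the Cantor group, in the manner of the automatic continuity arguments of Christensen [3].

**Lemma 2.1.** *Let $q$ be a sublinear function on $X$ which is majorized by a real valued universally measurable function $\Phi$, and let $w_k\to0$ in $E_X$. Then there are $u\in X$ and a subsequence $\{w_{k_j}\}$ such that, for every $v\succeq u$, we have $v-w_{k_j}\in X$ for large $j$ and*

$$\limsup_{j\to\infty}q(v-w_{k_j})\le q(v).$$

Proof. Passing to a subsequence, we may assume that $\sum_kk\|w_k\|<\infty$. By (2.1) we can write $kw_k=a_k-b_k$ with $a_k,b_k\in X$ and $\sum_k(\|a_k\|+\|b_k\|)<\infty$. Give $\Omega=\{0,1\}^N$ the fair coin tossing measure, and define a continuous mapping $S:\Omega\to X$ by

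$$S(\omega)=\sum_k\bigl(\omega_ka_k+(1-\omega_k)b_k\bigr).$$

Choose $c$ so that $A=\{\omega;\ \Phi(S(\omega))\le c\}$ has measure at least $3/4$. Let $\omega^k$ be $\omega$ with its $k$-th coordinate changed. This change preserves the measure, so each set $\{\omega;\ \omega_k=1,\ \omega^k\in A\}$ has measure at least $1/4$. Hence some $\omega$ belongs to infinitely many of these sets. Put $u=S(\omega)$. For the corresponding indices $k$,

$$u-kw_k=S(\omega^k)\in X,\qquad q(u-kw_k)\le c.$$

Now let $v-tu\in X$ with $t>0$. If $k$ is one of these indices and $\theta_k=1/(kt)<1$, then

$$v-w_k=(1-\theta_k)v+\theta_k(v-tu)+k^{-1}(u-kw_k)\in X.$$

Therefore $q(v-w_k)\le(1-\theta_k)q(v)+\theta_kq(v-tu)+c/k$, and the right side tends to $q(v)$. ∎

**Corollary.** *Such a function $q$ is bounded below on $X(1)$.*

Proof. Otherwise there are $w_k\in X$ with $w_k\to0$ and $q(w_k)\to-\infty$. The lemma gives $q(u)\le q(u-w_{k_j})+q(w_{k_j})\to-\infty$, which is impossible. ∎

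DEFINITION 2.1. For a program on $(X,Y)$ put

$$p(x)=\max\Bigl\{f(x),\ \sup_{y\in Y(1)}(-h(x,y))\Bigr\},\qquad p^*(y)=\max\Bigl\{-g(y),\ \sup_{x\in X(1)}h(x,y)\Bigr\}.$$

The program is *tame* if $p$ and $p^*$ are majorized by real valued universally measurable functions.

For a tame program, $p$ and $p^*$ are finite, nonnegative and sublinear. By the corollary, $g$ is bounded above on bounded subsets of $Y$.

**Lemma 2.2.** *Bounded programs and Borel programs are tame.*

Proof. The bounded case is clear. For a Borel program, the corollary applied to $h(x,\cdot)$ shows that $p(x)<\infty$. For each real $c$, the set $\{p>c\}$ is the projection of a Borel subset of $X\times Y(1)$. It is therefore analytic, and so universally measurable by Lusin's theorem [11; 21.10]. Thus $p$ is its own majorant. The same argument applies to $p^*$. ∎

## 3. Limit solutions of PHP and DHP

In this section and the next we fix a tame program satisfying (1.1). Since $x_0\in V$ and $y_0\in W$, we have $g(y_0)\le M^*\le M\le f(x_0)$. Fix $r>(f(x_0)-g(y_0))/\delta$ and put

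$$L(x,y)=f(x)+g(y)-h(x,y).$$

This function is convex in $x$ and concave in $y$. For $x,x'\in X$ and $y\in Y$ it satisfies

$$L(x+x',y)\le L(x,y)+(1+\|y\|)\,p(x').\tag{3.1}$$

The functions $-g$, $-f$ and $(y,x)\mapsto-h(x,y)$ form a tame, strictly feasible program on $(Y,X)$. Passing to it replaces $L,M,M^*,p,p^*$ by $-L,-M^*,-M,p^*,p$, and the same $r$ may be used. We refer to this as *symmetry*.

**Lemma 3.1.** *For all $x\in X$ and $y\in Y$,*

$$\sup_{Y(r)}L(x,\cdot)\ge M,\qquad\inf_{X(r)}L(\cdot,y)\le M^*.$$

Proof. Let $\mu=\sup_{Y(1)}(g-h(x,\cdot))$, which is finite and nonnegative, and put $t=\mu/\delta$. By (1.1), $h(x+tx_0,\cdot)\ge(1+t)g$ on $Y$. Hence $(x+tx_0)/(1+t)\in V$ and $(1+t)M\le f(x)+tf(x_0)$. It follows that

$$M\le f(x)+t(f(x_0)-M)\le f(x)+r\mu=\sup_{Y(r)}L(x,\cdot).$$

The second inequality follows by symmetry. ∎

For nonempty $A\subset Y$ write $L(x,A)=\sup_{y\in A}L(x,y)$. Upper and lower limits at a point are taken in the norm topology of the cone, the point itself being allowed.

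**Lemma 3.2.** *Let $\bar x\in X$, $\alpha\in R$ and $\emptyset\ne A\subset Y(r+1)$ satisfy*

$$\liminf_{x\to\bar x}L(x,A)\le\alpha.\tag{3.2}$$

*Then there is $u\in X$ such that $L(\bar x+v,A)\le\alpha+(r+2)p(v)$ for all $v\succeq u$.*

Proof. Take $x_k\in X$ with $x_k\to\bar x$ and $\limsup_kL(x_k,A)\le\alpha$. Apply Lemma 2.1 to $p$ and $w_k=x_k-\bar x$. For $v\succeq u$ and large $j$, (3.1) gives

$$L(\bar x+v,A)\le L(x_{k_j},A)+(r+2)\,p(v-w_{k_j}).$$

Now let $j\to\infty$. ∎

**Corollary.** *Suppose that nonempty sets $A_1,A_2,\ldots\subset Y(r+1)$ all satisfy (3.2) with the same $\bar x$ and $\alpha$. Then for every $\varepsilon>0$ there is $x\in X$ with $\|x-\bar x\|<\varepsilon$ and $L(x,\bigcup_nA_n)\le\alpha+\varepsilon$.*

Proof. Let $u_n$ be given by the lemma for $A_n$, and take $u$ as in (2.2). Then $x=\bar x+tu$ has the required properties for small $t>0$. ∎

For nonempty $A\subset Y(r)$ put

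$$\nu(A)=\inf\{L(x,A);\ x\in X(r+1)\}.$$

**Lemma 3.3.** *Let $E_X$ be reflexive. If nonempty sets $A_1\subset A_2\subset\cdots$ have union $A\subset Y(r)$, then $\nu(A)=\sup_n\nu(A_n)$.*

Proof. Clearly $\nu(A)\ge\sup_n\nu(A_n)$. Let $\alpha>\sup_n\nu(A_n)$. The sets $\{x\in X(r+1);\ L(x,A_n)\le\alpha\}$ are nonempty, convex and decreasing. Their norm closures are weakly compact, and so have a common point $\bar x$. By the last corollary, for each $\varepsilon>0$ there is $x\in X(r+1+\varepsilon)$ with $L(x,A)\le\alpha+\varepsilon$.

Put $\theta=(r+1)/(r+1+\varepsilon)$. Since $L(\theta x,y)=\theta L(x,y)+(1-\theta)g(y)$, we obtain

$$\nu(A)\le\theta(\alpha+\varepsilon)+(1-\theta)\sup_{Y(r)}g.$$

Letting $\varepsilon\to0$ gives $\nu(A)\le\alpha$. ∎

We shall use two classical results.

- (Fan, Glicksberg and Hoffman [6].) If finitely many real convex functions on a convex set are nowhere simultaneously negative, then some convex combination of them is everywhere nonnegative.
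- (Kneser and Fan, see [5].) Let $K$ be convex and let $D$ be compact and convex. If a real function $\varphi$ on $K\times D$ is convex in $x$, and concave and upper semicontinuous in $y$, then $\inf_K\max_D\varphi=\max_D\inf_K\varphi$.

The following theorem produces a limit solution on each side, although only one side need have weakly compact balls. On the other side we obtain a compact set by treating $\nu$ as a capacity. This device comes from Choquet's capacitability theorem [2], which Kellerer [12] applied to duality for marginal problems.

**Theorem 3.1.** *Assume that one of $E_X$, $E_Y$ is reflexive, and let $\alpha>M^*$ and $\beta<M$. Then there are $\bar x\in X(r)$ and $\bar y\in Y(r)$ such that*

$$\liminf_{x\to\bar x}L(x,y)\le\alpha\quad\text{for all }y\in Y(r+1),\tag{3.3}$$

$$\limsup_{y\to\bar y}L(x,y)\ge\beta\quad\text{for all }x\in X(r+1).\tag{3.4}$$

Proof. By symmetry we may assume that $E_X$ is reflexive.

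The convex sets $K_y=\{x\in X(r);\ L(x,y)<\alpha\}$, $y\in Y$, have the finite intersection property. Otherwise [6] and concavity in $y$ would give $y\in Y$ with $L(\cdot,y)\ge\alpha$ on $X(r)$, contrary to Lemma 3.1. The closures of the $K_y$ are weakly compact, and any common point $\bar x$ of these closures satisfies (3.3).

To find $\bar y$, put $A_0=Y(r)$. Lemma 3.1 gives $\nu(A_0)\ge M>\beta$. The space $E_Y$ is covered by countably many closed balls of radius $1/n$. By Lemma 3.3 we can therefore choose inductively a nonempty set $A_n$, the intersection of $A_{n-1}$ with a finite union of these balls, such that $\nu(A_n)>\beta$.

The set $D_0=\bigcap_nA_n$ is closed and totally bounded, hence compact. Any sequence with $y_n\in A_n$ is totally bounded, and so has a subsequence converging to a point of $D_0$. Let $D\subset Y(r)$ be the closed convex hull of $D_0$, which is also compact. Put

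$$\bar L(x,y)=\limsup_{y'\to y}L(x,y').$$

This is finite, because $L(x,y')\le f(x)+g(y')+p(x)\|y'\|$. It is concave and upper semicontinuous in $y$. It is convex in $x$, being a decreasing limit of suprema of convex functions.

For each $x\in X(r+1)$ there are $y_n\in A_n$ with $L(x,y_n)>\beta$, and hence $\max_D\bar L(x,\cdot)\ge\beta$. The Kneser–Fan theorem gives $\bar y\in D$ with $\bar L(\cdot,\bar y)\ge\beta$ on $X(r+1)$. This is (3.4). ∎

## 4. The duality theorem

In view of Lemma 2.2, Theorem 1.2 is contained in

**Theorem 4.1.** *Assume that one of $E_X$, $E_Y$ is reflexive, and let a program be tame and strictly feasible. If it is of the first class in one of the variables, or if one of $X$, $Y$ is solid, then $M=M^*$.*

Proof. By symmetry we may assume that $Y$ is solid or that the program is of the first class in $y$. Let $\alpha>M^*$ and $\beta<M$, and take $\bar x$ and $\bar y$ from Theorem 3.1. By (3.4) and the symmetric form of Lemma 3.2, for each $x\in X(r+1)$ there is $u_x\in Y$ such that

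$$L(x,\bar y+v)\ge\beta-(r+2)\,p^*(v)\qquad\text{for all }v\succeq u_x.\tag{4.1}$$

Suppose first that $Y$ has an interior point $e$. Then (4.1) applies to $v=te$ for every $t>0$ and every $x\in X(r+1)$. Lemma 3.1 yields $M^*\ge\beta-(r+2)tp^*(e)$. Letting $t\to0$ and $\beta\to M$, we obtain $M^*\ge M$.

Suppose next that the program is of the first class in $y$, and let $0<\varepsilon<1$. The sets $\{p^*\le n\}$ cover the complete metric space $Y$. By the category theorem, one of them is dense in a nonempty, bounded, relatively open set $U\subset Y$. After multiplying $U$ by a small positive number, we may assume that $U\subset Y(1)$ and that $p^*<\varepsilon$ on a dense subset of $U$. Fix a countable dense subset $T$ of $U$. We claim that

$$L(x,\bar y+T)>\beta-(r+3)\varepsilon\qquad\text{for all }x\in X(r+1).\tag{4.2}$$

Fix such an $x$ and put $\psi(v)=L(x,\bar y+v)$ for $v\in Y$. If $v\in U$ and $p^*(v)<\varepsilon$, then for small $t>0$ we have

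$$v+tu_x\in U,\qquad p^*(v+tu_x)<\varepsilon,\qquad v+tu_x\succeq u_x.$$

By (4.1), $\psi\ge\beta-(r+2)\varepsilon$ on a dense subset of $U$. Since $\psi$ is of Baire class $1$ on $Y$, its points of continuity are dense [11; 24.14]. At such a point of $U$ the same inequality holds. Hence $\psi>\beta-(r+3)\varepsilon$ on a nonempty open subset of $U$. This subset meets $T$, which proves (4.2).

On the other hand, $\bar y+T$ is a countable subset of $Y(r+1)$. By (3.3) and the corollary of Lemma 3.2, there is $x\in X(r+1)$ with $L(x,\bar y+T)\le\alpha+\varepsilon$. Thus $\beta<\alpha+(r+4)\varepsilon$. Letting $\varepsilon\to0$, $\alpha\to M^*$ and $\beta\to M$ completes the proof. ∎

The hypotheses of Theorem 1.2 do not imply that $G$ is closed. Take $X=[0,\infty)^2$, $Y=[0,\infty)$, $g(y)=y$ and $h((s,t),y)=sy$, and let $f(s,t)=s+t$ for $t>0$ and $f(s,0)=2s$. This program is Borel and strictly feasible, and $M=1$ is not attained. By Theorem 1.1, $G$ is not closed.

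## 5. Programs with duality gaps

In this section we assume that $X\ne E_X$ and $Y\ne E_Y$. By the separation theorem there are nonzero continuous linear functionals $l$ and $m$ which are nonnegative on $X$ and $Y$ respectively. Fix any such pair. Since the cones are generating, there are $e\in X$ and $e'\in Y$ with $l(e)=m(e')=1$. Put $\rho=1+\max\{\|e\|,\|e'\|\}$ and

$$X'=\{x\in X(\rho);\ l(x)=1\},\qquad Y'=\{y\in Y(\rho);\ m(y)=1\}.$$

For $u\in X(1)$ we have $(e+u)/(1+l(u))\in X'$. Hence

$$\text{for every }u\in X\text{ there is }x\in X'\text{ with }u\preceq x,\tag{5.1}$$

and likewise for $Y$.

DEFINITION 5.1. A *gap kernel* is a real function $k$ on $X\times Y$, sublinear in $x$ and superlinear in $y$, for which there are constants $c>0$ and $0\le a<b\le1$ such that

(K1) $k(x,y)\le c\|x\|m(y)$ on $X\times Y$;

(K2) for each $x\in X$ with $l(x)=1$ there is $y\in Y'$ with $k(x,y)\ge b$;

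(K3) for each $y\in Y$ with $m(y)=1$ there is $x\in X'$ with $k(x,y)\le a$.

**Lemma 5.1.** *Let $k$ be a gap kernel. For suitable $\eta,\theta>0$, the program*

$$f(x)=l(x)+\theta\|x\|,\qquad g(y)=m(y)-\theta\|y\|,\qquad h(x,y)=l(x)m(y)-\eta k(x,y)$$

*is strictly feasible and satisfies $M^*<M$.*

Proof. Take $0<\eta<1$ with $2\eta c\|e\|\le1$. By (K1), (1.1) holds with $x_0=2e$, $y_0=0$ and $\delta=\theta$. Choose $\theta$ so small that

$$\frac{1+\theta\rho}{1-\eta a}<\frac{1-\theta\rho}{1-\eta b}.\tag{5.2}$$

Let $x\in V$ and $l(x)>0$. Applying (K2) to $x/l(x)$, we find $y\in Y'$ with

$$l(x)(1-\eta b)\ge h(x,y)\ge g(y)\ge1-\theta\rho.$$

Thus $l(x)$ is at least the right side of (5.2). Since $V$ is convex and contains $2e$, it follows that $l$ does not vanish on $V$. As $f\ge l$, the value $M$ is at least the right side of (5.2).

Let $y\in W$ and $m(y)>0$. By (K3) there is $x\in X'$ with

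$$m(y)(1-\eta a)\le h(x,y)\le f(x)\le1+\theta\rho.$$

As $g\le m$, the value $M^*$ is at most the left side of (5.2). ∎

Our first kernel transfers Wald's game of naming the larger integer [18] to the two cones, by means of the sequences introduced by James [10].

**Lemma 5.2.** *If neither $E_X$ nor $E_Y$ is reflexive, then there is a continuous gap kernel which is bounded on bounded sets.*

Proof. We have $e+X(1)\subset[1,1+\|l\|]\cdot X'$. If $X'$ were weakly compact, then so would be $X(1)$ and, by (2.1), the unit ball of $E_X$. Hence the weak\* closure of $X'$ in $E_X^{**}$ contains a point $x^{**}\notin E_X$.

Let $0<\gamma<\operatorname{dist}(x^{**},E_X)$. We choose alternately functionals $l_n$ of norm at most $1$ and points $x_n\in X'$. The norm of $x^{**}$ on the annihilator of $x_1,\dots,x_{n-1}$ equals its distance from their span. So we can take $l_n$ in this annihilator with $x^{**}(l_n)>\gamma$, and then $x_n\in X'$ with $l_i(x_n)>\gamma$ for $i\le n$. Thus

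$$l_n(x_j)=0\quad(j<n),\qquad l_n(x_j)\ge\gamma\quad(j\ge n).\tag{5.3}$$

Decreasing $\gamma$ if necessary, choose $y_n\in Y'$ and functionals $m_n$ with the same properties.

Let $\Delta$ be the set of finitely supported probability vectors on $\{1,2,\dots\}$, and put $\lambda=6/\gamma$. For $\sigma,\tau\in\Delta$ write

$$x_\sigma=\sum_i\sigma_ix_i,\qquad y_\tau=\sum_j\tau_jy_j,\qquad\Gamma(\sigma,\tau)=\sum_{i\le j}\sigma_i\tau_j,$$

and define

$$k(x,y)=\inf_{\sigma\in\Delta}\ \sup_{\tau\in\Delta}\ \bigl[\,l(x)m(y)\Gamma(\sigma,\tau)+\lambda m(y)\|x-l(x)x_\sigma\|-\lambda l(x)\|y-m(y)y_\tau\|\,\bigr].$$

On bounded sets the bracket is bounded and Lipschitz in $(x,y)$, uniformly in $\sigma$ and $\tau$. So $k$ is continuous and bounded on bounded sets. It is positively homogeneous in each variable, and omitting the last term gives (K1).

Consider points with $l(x)=m(y)=1$. The supremum over $\tau$ is jointly convex in $(x,\sigma)$, so that $k$ is convex in $x$. For fixed $\sigma$ the bracket is jointly concave in $(y,\tau)$. Hence its supremum over $\tau$ is concave in $y$, and so is $k$. By homogeneity and continuity, $k$ is sublinear in $x$ and superlinear in $y$ on all of $X\times Y$.

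Let $l(x)=1$. There is $n$ such that

$$\sum_{i\ge n}\sigma_i\le\frac13\qquad\text{whenever }\lambda\|x-x_\sigma\|\le1.\tag{5.4}$$

This is trivial if no $\sigma$ satisfies the condition on the right. Otherwise fix one such vector $\sigma'$ and take $n$ beyond its support. Then (5.3) gives $\gamma\sum_{i\ge n}\sigma_i\le l_n(x_\sigma-x_{\sigma'})\le2/\lambda$, which is (5.4). Taking for $\tau$ the unit mass at $n$, we obtain

$$k(x,y_n)\ge\inf_\sigma\Bigl[\sum_{i\le n}\sigma_i+\lambda\|x-x_\sigma\|\Bigr]\ge\frac23.$$

If $m(y)=1$, choose $n$ by the analogue of (5.4) for $y$. Taking for $\sigma$ the unit mass at $n$, we obtain

$$k(x_n,y)\le\sup_\tau\Bigl[\sum_{j\ge n}\tau_j-\lambda\|y-y_\tau\|\Bigr]\le\frac13.$$

So (K2) and (K3) hold with $b=2/3$ and $a=1/3$. ∎

The second kernel describes a game in which each player tries to name the sequence that tends to zero more slowly.

**Lemma 5.3.** *If neither $X$ nor $Y$ is solid, then there is an $F_\sigma$ set $Q\subset X\times Y$ such that $k(x,y)=l(x)m(y)1_Q(x,y)$ is a gap kernel. In particular, $k$ is of Baire class $2$.*

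Proof. Let $\{d_i\}$ be dense in $X$. Since $d_1+\dots+d_n$ is not an interior point, there is a point outside $X$ at distance less than $1/n$ from it. Separating that point from $X$, we obtain a functional $l_n$ of norm $1$, nonnegative on $X$, with $l_n(d_1+\dots+d_n)<1/n$. Then $l_n(d_i)\to0$ for each $i$, and hence $l_n(x)\to0$ for all $x\in X$. By (2.1) there is a bounded sequence $\{x_n\}$ in $X$ with $l_n(x_n)\ge1$. Put

$$r_n(x)=\sup_{j\ge n}l_j(x).$$

Each $r_n$ is continuous and positively homogeneous. For $x,x'\in X$ we have $0\le r_n(x)\le r_n(x+x')$ and $r_n(x)\to0$.

For every nonnegative sequence $\varepsilon_n\to0$ there is $u\in X$ with $r_n(u)\ge\varepsilon_n$ for all $n$. To see this, we may assume that $\varepsilon_n\le1$. Choose $1=n_0<n_1<\cdots$ with $\varepsilon_n\le2^{-i}$ for $n\ge n_i$, and put $u=\sum_{i\ge0}2^{-i}x_{n_{i+1}}$. For $n_i\le n<n_{i+1}$ we have $r_n(u)\ge l_{n_{i+1}}(u)\ge2^{-i}\ge\varepsilon_n$.

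Construct functions $s_n$ on $Y$ in the same way, and define the $F_\sigma$ set

$$Q=\bigcup_{j\ge1}\{(x,y);\ r_n(x)\le js_n(y)\text{ for all }n\}.$$

It is invariant under positive scalar factors in each variable. If $(x+x',y)\in Q$, then $(x,y)$ and $(x',y)$ belong to $Q$, so that $k$ is sublinear in $x$. If $(x,y)\in Q$, then $(x,y+y')\in Q$ for all $y'\in Y$, so that $k$ is superlinear in $y$. Condition (K1) is clear.

Given $x$, take $v\in Y$ with $s_n(v)\ge r_n(x)$ for all $n$, and then $y\in Y'$ with $v\preceq y$ by (5.1). We have $(x,y)\in Q$, which gives (K2) with $b=1$.

Given $y$, take $u\in X$ with $r_n(u)\ge s_n(y)^{1/2}+1/n$ for all $n$, and then $x\in X'$ with $u\preceq x$. Since $s_n(y)\to0$, we have $(x,y)\notin Q$. This gives (K3) with $a=0$. ∎

Proof of Theorem 1.3. Sufficiency follows from Theorem 1.2. If neither space is reflexive, Lemmas 5.1 and 5.2 give a continuous, strictly feasible program with $M^*<M$. If neither cone is solid, Lemmas 5.1 and 5.3 give such a program of Baire class $2$. ∎

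The proof of Lemma 5.1 uses neither separability nor completeness. With its help we show that two further assumptions in Theorem 1.2 cannot be omitted.

EXAMPLE 1 (separability). Let $X=\ell^2_+$. Let $E_Y=R\times\ell^1(X)$, where $X$ serves as an index set, and let $Y=\{(t,z);\ t\ge\|z\|_1\}$ and $m(t,z)=t$. Then $E_X$ is reflexive and $Y$ is solid. Put

$$k(x,(t,z))=l(x)\Bigl(\sum_{u\not\preceq x}z_u^+-\sum_{u\in X}z_u^-\Bigr).$$

This function is sublinear in $x$, because $u\not\preceq x+x'$ implies $u\not\preceq x$ and $u\not\preceq x'$. It is superlinear and continuous in $(t,z)$, because each coordinate contributes either $z_u$ or $\min\{z_u,0\}$. Also $|k|\le l(x)t$, which gives (K1).

For every $x\in\ell^2_+$ there is $u\not\preceq x$, and taking $t=1$ and $z$ the unit vector at $u$ gives (K2) with $b=1$. Every $z$ has countable support, so (2.2) and (5.1) give (K3) with $a=0$. Finally $k$ is Borel, since the first sum is the limit as $j\to\infty$ of the lower semicontinuous functions $\sum\{z_u^+;\ jx-u\notin X\}$. Lemma 5.1 yields a bounded, Borel, strictly feasible program which is continuous in $y$ and has $M^*<M$.

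EXAMPLE 2 (measurability or boundedness). Let $E_X$ and $E_Y$ be infinite dimensional. They may be Hilbert spaces, and both cones may be solid. Since $X'$ spans $E_X$, it contains a linearly independent sequence $\{x_n\}$. By the axiom of choice, the span of this sequence has an algebraic complement. Let $l_n$ be the linear functional which vanishes on the complement, with $l_n(x_j)=0$ for $j<n$ and $l_n(x_j)=1$ for $j\ge n$.

For the norm $\|x\|+\sup_n|l_n(x)|$, the sequence $\{x_n\}$ is bounded, the $l_n$ have norm at most $1$, and (5.3) holds with $\gamma=1$. Renorm $E_Y$ in the same way and enlarge $\rho$ accordingly. The construction following (5.3), together with Lemma 5.1, gives a program with $M^*<M$. It satisfies (1.1) for the new norms, and hence for the original ones.

## 6. Application to the minimax equality

Let $K$ and $D$ be closed bounded convex sets in separable Banach spaces $E$ and $F$, and assume that $K-K$ and $D-D$ are neighborhoods of the origins. For a real function $\varphi$ on $K\times D$ which is convex in $x$ and concave in $y$, consider the equality

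$$\inf_{x\in K}\sup_{y\in D}\varphi(x,y)=\sup_{y\in D}\inf_{x\in K}\varphi(x,y).\tag{6.1}$$

**Theorem 6.1.** (i) *Assume that one of $E$, $F$ is reflexive and that $\varphi$ is Borel or bounded. Then (6.1) holds if all $\varphi(x,\cdot)$ are of Baire class $1$, or if all $\varphi(\cdot,y)$ are of Baire class $1$, or if one of $K$, $D$ has an interior point.*

(ii) *If neither space is reflexive, then (6.1) fails for some bounded continuous convex-concave $\varphi$. If neither set has an interior point, then it fails for some convex-concave $\varphi$ which is the indicator function of an $F_\sigma$ set.*

Proof. The cones

$$X=\{(t,tx);\ t\ge0,\ x\in K\},\qquad Y=\{(s,sy);\ s\ge0,\ y\in D\}$$

are closed and generating in $R\times E$ and $R\times F$. Each is solid exactly when its base $K$ or $D$ has an interior point.

(i) Each $\varphi(x,\cdot)$ is bounded above and each $\varphi(\cdot,y)$ is bounded below. In the Borel case this follows by applying the corollary of Lemma 2.1 to the homogeneous extensions. So both sides of (6.1) are finite. Fix $x_1\in K$ and $\Lambda>1+\sup_D\varphi(x_1,\cdot)$, and put

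$$f(t,tx)=t,\qquad g(s,sy)=s,\qquad h((t,tx),(s,sy))=ts\,(\Lambda-\varphi(x,y)).$$

This program satisfies (1.1) with $x_0=(1,x_1)$ and $y_0=0$. It is Borel, bounded, or of the first class in a variable whenever $\varphi$ is so. Its values are

$$M=\Bigl(\Lambda-\inf_K\sup_D\varphi\Bigr)^{-1},\qquad M^*=\Bigl(\Lambda-\sup_D\inf_K\varphi\Bigr)^{-1},$$

and they are equal by Theorem 1.2.

(ii) Take the first coordinates as $l$ and $m$, and put $\varphi(x,y)=k((1,x),(1,y))$ with $k$ from Lemma 5.2 or Lemma 5.3. By (K2) and (K3), the left side of (6.1) is at least $b$ and the right side is at most $a<b$. ∎
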